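# Few-Step Generation Costs Masked Diffusion Models Almost No Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model is trained as a predictor and deployed as a parallel generator. The two roles conflict: the exact predictor can need a number of steps linear in the sequence length $L$, and a worse predictor can generate better. We determine how much worse it has to be. For every target with positive entropy rate and every budget $\log L\le N\le L$, we construct a denoiser whose standard $N$-step sampler is within any fixed total variation distance of the target, and whose training loss exceeds the optimum by only $O(1/\sqrt{\log N})$ nats *per sequence*. We prove a matching worst-case lower bound for all $N$ up to $L/\log^3L$. One model can therefore be an asymptotically perfect predictor and an asymptotically perfect $\log L$-step generator, with no change to the sampling algorithm. The same loss is also compatible with collapse onto a prescribed string. The construction makes the denoiser watermark its own partial outputs, and depart appreciably from the posterior only where it finds the watermark.

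## 1 Introduction

Masked diffusion language models reveal many tokens per step and draw them independently (Sahoo et al., 2024). This can ruin the output even when every prediction is exact. Suppose the target consists of $L/2$ independent pairs of equal uniform bits. With $N$ steps, a pair is revealed together with probability at least $1/N$, and then disagrees half the time. The exact denoiser thus produces a valid string with probability at most $e^{-L/(4N)}$, at every temperature.

Amin, Yin and Khanna (2026) showed that deliberate prediction errors can cancel such sampling errors. They proved that temperature one is generically suboptimal for the exact denoiser, and gave a two-token target that a worse predictor samples exactly. Their results leave the size of the conflict open. **How much predictive accuracy must a model give up to be an accurate few-step generator?**

One might expect the price to grow with $L$, since more and more dependencies need repair. We show that it tends to zero, and we find the rate.

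This paper makes three contributions.

1. **Prediction and generation are compatible.** An excess loss of $O(1/\sqrt{\log N})$ nats, summed over the whole sequence, buys accurate $N$-step generation for every target with positive entropy rate (Theorem 1).
2. **The rate is optimal.** On an explicit binary target, every accurate $N$-step generator has excess loss $\Omega(1/\sqrt{\log N})$, whatever its schedule (Theorem 2).
3. **Near-optimal loss does not rule out collapse.** A denoiser with the same loss bound can output almost exactly a prescribed string (Theorem 3).

**Relation to prior work.** Standard analyses bound the output error by a learning error plus a factorization error (Li and Cai, 2025; Lavenant and Zanella, 2025; Chen et al., 2025; Wainwright, 2026; Secchi and Zanella, 2026). The second term is at least of order $L/N$ for the pair target, so these bounds cannot see the cancellation studied here. Feng et al. (2025) prove a linear step lower bound for denoisers that are accurate at *every* context. Theorem 1 shows that, for targets with positive entropy rate, no such bound follows from any fixed tolerance on the training loss.

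Other work overcomes factorization by adding latent noise (Hayakawa et al., 2025; Hoogeboom et al., 2026; Yoo et al., 2026) or scratch tokens (Jiang et al., 2025). Like Hoogeboom et al. and Yoo et al., we use nearly deterministic predictions driven by a random input. Here that input is the mask pattern alone, and the generator must also remain a nearly optimal predictor.

The proofs borrow several known ideas:

- soft covering (Wyner, 1975; Han and Verdú, 1993) and second moments over pairs of paths (Bolthausen, 1989);
- the entropy pigeonhole behind pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012);
- Markovian projection (Gyöngy, 1986);
- keyed and distortion-free watermarks (Kirchenbauer et al., 2023; Kuditipudi et al., 2024; Christ et al., 2024).

That average loss leaves rare inputs uncontrolled is familiar from imitation learning and backdoors (Ross and Bagnell, 2010; Goldwasser et al., 2022). The difficulty here is to reach such inputs cheaply, stay among them, and still finish with the right law.

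## 2 A Near-Perfect Predictor Can Be a Near-Perfect Few-Step Generator

**The sampler is the standard one.** Let $P$ be a law on $\mathcal V^L$, with $V=|\mathcal V|\ge2$. A *state* $z=(A,x_A)$ lists the visible positions and their values, and its *size* is $|A|$. A denoiser gives a law $q^i(\cdot\mid z)$ for each $i\notin A$. The Bayes denoiser is $p^i(\cdot\mid z)=P(X_i=\cdot\mid X_A=x_A)$, defined arbitrarily on null states.

A grid $0=a_0<\dots<a_N=1$ assigns each position independently to round $k$ with probability $\delta_k=a_k-a_{k-1}$. The tokens of a round are drawn independently from $q$, given the state before that round. We write $\pi_q$ for the output law. As in the model studied by Amin et al., the denoiser sees only the state. If it saw the exact time, it could change on the finitely many grid times without affecting its loss.

**Loss is measured per sequence.** Let
$$e_n=\mathbb E\,\mathrm{KL}\big(p^i(\cdot\mid A,X_A)\,\|\,q^i(\cdot\mid A,X_A)\big),$$
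where $X\sim P$, $A$ is a uniform $n$-set, and $i$ is uniform outside $A$. The continuous-time negative ELBO exceeds its minimum $H(P)$ by
$$\Delta(q)=\int_0^1L\,\mathbb E\,e_{\mathrm{Bin}(L-1,a)}\,da=\sum_{n=0}^{L-1}e_n. \tag{1}$$
Revealing one token at a time in random order gives output KL at most $\Delta(q)$. The corresponding quantity on the sampler's own grid is the posterior error of Amin et al.,
$$C_N(q)=\sum_k\delta_kL\,\mathbb E\,e_{\mathrm{Bin}(L-1,a_{k-1})}. \tag{2}$$

Call a sequence of targets $P=P_L$ *$\alpha$-entropic* if $\Pr_{X\sim P}[P(X)>e^{-\alpha L}]\to0$. This includes every stationary ergodic source with entropy rate above $\alpha$, and uniform laws on arbitrary sets of at least $e^{\alpha L}$ strings. No mixing or full support is assumed.

**Theorem 1 (Few-step generation is almost free).** *Fix $V\ge2$, $\alpha>0$ and $\varepsilon\in(0,1)$. There is a constant $C$ with the following property. For every $\alpha$-entropic sequence, all large $L$, and every $N$ with $\log L\le N\le L$, there are a grid of at most $N$ rounds and a denoiser $q$ such that*
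$$\mathrm{TV}(\pi_q,P)\le\varepsilon,\qquad \Delta(q)\le\frac{C}{\sqrt{\log N}},\qquad C_N(q)\le\sqrt N.$$

Take $N=\lceil\log L\rceil$ and let $\varepsilon\to0$ slowly. Then the total variation error and the total excess loss both vanish. Even at the masking levels that the sampler visits, the excess is only $O(\sqrt{\log L})$ nats for the whole sequence.

### 2.1 The denoiser recognizes its own work

The proof, in Appendix A, has three parts.

**A codebook removes the factorization error.** Store one random completion for each state, and predict it almost deterministically. Tokens revealed together then come from a single coherent string. The reveal path supplies enough randomness for the output to have nearly the right law. Used everywhere, this rule would be a very bad predictor.

**Watermarks hide the codebook from the loss.** We use the codebook only on *marked* states, which masking real data almost never produces. The sampler's states remain marked through its last round. Each mark is a correlation between the text and the mask pattern, so it can disappear when the last masks do.

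**The first mark can be bought at a discount.** Reaching a marked state requires changing predictions on ordinary states. A round that starts with about $m$ visible tokens sees only about $\sqrt m$ different sizes. If it reveals $K\sqrt m$ tokens, a change at those sizes affects the sampler $K$ times more than it affects (1). An entropy pigeonhole finds a scale at which rounds with $K\asymp\sqrt{\log N}$ lose almost no dependence.

## 3 The Price Is Small but Not Zero

**Theorem 2 (The rate is optimal).** *Fix $\varepsilon\in(0,1)$. There is $c>0$ with the following property. For all large $L$ and every $N$ with $\log L\le N\le L/\log^3L$, there is a target $P$, uniform on at least $2^{L/2}$ binary strings, such that for every grid of at most $N$ rounds and every denoiser $q$,*
$$\mathrm{TV}(\pi_q,P)\le\varepsilon\quad\Longrightarrow\quad\Delta(q)\ge\frac{c}{\sqrt{\log N}}.$$

The target repeats bits within classes of many different sizes. At every scale, a round with $K\gg\sqrt{\log N}$ is likely to break a repetition, so no larger discount is available (Appendix B).

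For fixed $V$, $\varepsilon$ and $\alpha\le\frac12\log2$, the two theorems identify the worst-case price of $N$-step generation throughout this range:
$$\Theta\big(1/\sqrt{\log N}\big)\ \text{nats per sequence}.$$

## 4 Near-Optimal Loss Does Not Rule Out Collapse

**Theorem 3 (Same loss, no diversity).** *In the setting of Theorem 1, suppose that $\max_xP(x)\le e^{-\alpha L}$, and fix any string $x^\star$. There is a denoiser $q'$ with $\Delta(q')\le C/\sqrt{\log N}$ whose output, on the same grid, differs from $x^\star$ in at most $\sqrt N$ positions with probability at least $1-\varepsilon$.*

The proof replaces the codebook by $x^\star$ (Appendix C). Both $q$ and $q'$ are asymptotically exact when they reveal one token at a time. Under parallel sampling, one reproduces the target and the other collapses. This happens even for independent uniform tokens, which the Bayes denoiser samples exactly in one step.

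## 5 Discussion and Conclusion

**The factorization barrier is fragile.** For the pair target, a vanishing change in total loss moves the required number of steps from $\Omega(L)$ to about $\log L$ or fewer. A large likelihood penalty after distillation is therefore not forced, asymptotically, by independent token draws.

**The deployed generator has to be evaluated directly.** Amin et al. argue that held-out loss is an inadequate test of a sampler. Theorems 1 and 3 show that it remains inadequate when the loss is optimal up to $o(1)$ nats per sequence.

**Scope and limitations.** The results are asymptotic, and the constants in Theorem 1 are far too large for current sequence lengths. The denoiser uses exponentially large tables, and we do not claim that a small network represents it or that training finds it. The grid is nonuniform and depends on the target. Efficient constructions and targets of zero entropy rate remain open.

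## A Proof of Theorem 1: few-step generation is almost free

### A.1 Preliminaries: constants and regular states

We assume $\varepsilon\le1/2$ and prove the theorem with $36\varepsilon$ in place of $\varepsilon$, which suffices. Logarithms are natural, $H_{\rm b}$ is binary entropy, $\operatorname{dist}$ is Hamming distance, and $\|\cdot\|$ is the $\ell^1$ norm. Throughout, $L$ is large and $o(1)$ is uniform in $N$. Constants in $O(\cdot)$ may depend on $V,\alpha,\varepsilon$.

Choose, in order:

- $\gamma\in(0,1/4)$ with $H_{\rm b}(\gamma)+\gamma\log V+\gamma\le\alpha/3$;
- $R\ge16/\gamma$ with $H_{\rm b}(4/R)\le\gamma/4$;
- $\eta\in(0,\gamma/4]$ with $2\eta\le V^{-32R}$;
- $\kappa=\gamma/48$ and $\theta=\kappa^2/2000$.

Let $P^\circ$ be $P$ conditioned on $\mathcal T=\{x:P(x)\le e^{-\alpha L}\}$. Then $\|P-P^\circ\|=o(1)$ and $\max P^\circ\le2e^{-\alpha L}$. Let $F$ be the law of $X\sim P$ together with an independent reveal path, and define $F^\circ$ likewise from $P^\circ$. Each induces a law on sequences of states.

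Call $z=(A,x_A)$ *regular* if $P^\circ(x_A)\ge e^{-\alpha L/2}$. Put $g_i(z)=1-\sum_vp^i(v\mid z)^2$ for $i\notin A$, and $g_i(z)=0$ for $i\in A$. Define $g_i^\circ$ in the same way from $P^\circ$.

**Lemma 1.**

(a) *If $|A|\le\gamma L$ and $X\sim P^\circ$, then $(A,X_A)$ is regular except with probability at most $e^{-\alpha L/6}$.*

(b) *If $z$ is regular and $Y\sim P^\circ(\cdot\mid z)$, then $\Pr[\operatorname{dist}(Y,x)\le\gamma L]\le e^{-\gamma L}$ for every $x$.*

(c) *If $z$ is regular, then $\sum_ig_i^\circ(z)\ge0.9\gamma L$. If also $P(\mathcal T\mid z)\ge0.9$, then $\sum_ig_i(z)\ge\gamma L/2$.*

*Proof.* The probability in (a) is at most $V^{\gamma L}e^{-\alpha L/2}$. For (b), the ball has at most $e^{(\alpha/3-\gamma)L}$ points, each of conditional probability at most $2e^{-\alpha L/2}$. For (c), each sum is the expected distance between two independent completions of $z$, so (b) gives the first bound. Two completions under $P$ both lie in $\mathcal T$ with probability at least $0.81$, which gives the second. ∎

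### A.2 The grid

The grid has a *warm-up*, a *trigger* and a *codebook stage*.

Let $h(a)=\sum_i\mathbb E_AH(X_i\mid X_A)$, where $A$ contains each position other than $i$ independently with probability $a$. This polynomial is nonincreasing on $[0,1]$ and takes values in $[0,L\log V]$. It is the derivative of the expected entropy of the tokens visible at level $a$. Hence a round from $a$ to $a'$ adds
$$(a'-a)h(a)-\int_a^{a'}h\ \le\ (a'-a)\big(h(a)-h(a')\big) \tag{3}$$
to the KL divergence from $F$ to the path law of the Bayes sampler (Amin et al., 2026, proof of Theorem 1). Write $\bar h(v)=h(v/L)/L$.

Set $K^2=\varepsilon^2\theta\log N/(5\log V)$. Let $J$ be the least integer with $\varepsilon^{2^J}\le N^{-8\theta}$, so that $J=O(\log\log N)$. For $\sigma\in[N^\theta,N^{2\theta}]$ define
$$m_t=\Big(\sigma+K\sum_{j=1}^t\frac1j\Big)^2\quad(0\le t\le J),\qquad s_t=m_t-m_{t-1}.$$
Then $2K\sigma/t\le s_t\le3K\sigma/t$ and $m_J\le2\sigma^2$.

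**Lemma 2.** *Some such $\sigma$ satisfies $\sum_{t=1}^Js_t\big(\bar h(m_{t-1})-\bar h(m_t)\big)\le\varepsilon^2$.*

*Proof.* Write each difference as an integral of $-\bar h'$, and integrate the sum against $d\sigma/\sigma$. For fixed $v$, the condition $m_{t-1}\le v\le m_t$ confines $\sigma$ to an interval of length $K/t$. The integral is therefore at most
$$\sum_t\frac{3K^2}{t^2}\log V\le5K^2\log V=\varepsilon^2\theta\log N.$$
The measure $d\sigma/\sigma$ has total mass $\theta\log N$. ∎

Fix this $\sigma$ and put $m=\sigma^2$. The warm-up divides $[0,m/L]$ into $\lceil m\log V/\varepsilon^2\rceil$ equal rounds. Trigger round $t$ runs from $m_{t-1}/L$ to $m_t/L$. Let $\mathcal B$ be the path law of the Bayes sampler over these two stages. By (3), each stage contributes KL at most $\varepsilon^2$. Pinsker's inequality gives
$$\mathrm{TV}(\mathcal B,F)\le\varepsilon\quad\text{over the first two stages}. \tag{4}$$

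The codebook stage starts at $b_0=m_J/L$. Put $b_k=R^kb_0$ up to the last index $k_*$ with $b_{k_*}\le\eta$. Divide $[b_{k_*},1]$ into equal rounds of length in $[\eta,2\eta]$, ending at $b_D=1$. With $d_0=b_0$ and $d_k=b_k-b_{k-1}$,
$$d_k\le d_{k+1}\le4Rd_k,\qquad d_k\le2\eta,\qquad b_{k_*}>\eta/R. \tag{5}$$
The total number of rounds is at most $O(N^{4\theta})+J+\log L/\log R+1/\eta\le N$.

In this stage, $S_0$ is the set already revealed and $S_k$ is the set revealed in round $k$. Write $A_k=S_0\cup\dots\cup S_k$, let $Z_k$ be the corresponding state, and let $\nu$ be the law of $S=(S_0,\dots,S_D)$. Call $S$ *typical* if every $|S_k|$ is within a factor $1\pm\eta/4$ of $d_kL$. By Chebyshev's inequality, $S$ is typical with probability $1-O(1/m)$.

The denoiser will infer the round from the size of the state, using the windows
$$W_t=\{n:|n-m_t|\le(t+1)\sigma/\sqrt\varepsilon\}\qquad(0\le t\le J),$$
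$$I_k=\{n:|n-b_kL|\le\eta b_kL/4\}\qquad(1\le k<D).$$
We have $W_t\subseteq[m/2,3m]$ and $I_k\subseteq[8m,L]$. The windows are pairwise disjoint, using $K/J^2\to\infty$ for the $W_t$. By Chebyshev's inequality, the size at level $m_t/L$ misses $W_t$ for some $t$ with probability at most $\sum_t2\varepsilon/(t+1)^2\le4\varepsilon$.

### A.3 The trigger creates a mark

For $1\le t\le J$, let $r_t=\lceil2^{t+1}\log(1/\varepsilon)/\kappa^2\rceil$. Then $e^{-\kappa^2r_t/2}\le\varepsilon^{2^t}$. By the choice of $J$ and $\theta$, the sum $\bar r=\sum_tr_t$ tends to infinity and is at most $\frac18\log N$.

Draw independent tables $\omega=(\omega_1,\dots,\omega_J)$. Table $\omega_t$ assigns each position independently to one of $r_t$ groups, with probability $1/s_t$ for each, and otherwise to no group. It also holds independent uniform signs $\xi_j$ for the groups and $\xi(i,v)$ for the position–token pairs. The *parity* of group $j$ in state $z=(A,x_A)$ is
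$$\chi_j(z)=\xi_j\prod_{i\in A\text{ in group }j}\xi(i,x_i).$$
A state *passes test $t$* if $\sum_j\chi_j(z)\ge\kappa r_t$. Every state passes test $0$.

For a masked position $i$ in group $j$, define
$$q_t^i(v\mid z)=p^i(v\mid z)\Big[1+\tfrac14\chi_j(z)\Big(\xi(i,v)-\sum_up^i(u\mid z)\xi(i,u)\Big)\Big]. \tag{6}$$
At ungrouped positions put $q_t^i=p^i$. The bracket lies in $[1/2,3/2]$ and has mean one under $p^i$. For fixed $z$ the parities are independent uniform signs, so
$$\Pr_{\omega_t}[z\text{ passes test }t]\le\varepsilon^{2^t},\qquad\mathbb E_{\omega_t}\mathrm{KL}(p^i\|q_t^i)\le r_t/s_t. \tag{7}$$

**Lemma 3.** *Fix $z$ with $\sum_ig_i(z)\ge\gamma L/2$, and run trigger round $t$ from $z$ with $q_t$. Over $\omega_t$ and the round, the new state fails test $t$ with probability at most $\varepsilon^{2^t}+O(r_t^2/L)$.*

*Proof.* Let $E_j$ be the set of newly revealed positions in group $j$. Condition on these sets and on the old parities $\chi_j=\chi_j(z)$. The new signs $\xi(i,x_i)$ are independent. By (6), their means are $\chi_jg_i(z)/4$, because the variance of $\xi(i,\cdot)$ under $p^i$ has expectation $g_i(z)$.

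Now average over the old parities. Given the sets $E_j$, the new parities are independent. The $j$th has mean $0$ if $|E_j|$ is even, and mean $\prod_{i\in E_j}(g_i(z)/4)\ge0$ if $|E_j|$ is odd.

Each masked position lies in $E_j$ with probability $1/(L-m_{t-1})$. Keeping only the case $|E_j|=1$ shows that each new parity has mean at least
$$\frac{1-o(1)}{eL}\sum_i\frac{g_i(z)}4\ge\frac\gamma{24}=2\kappa.$$
Coupling position by position, the sets $E_j$ are within $O(r_t^2/L)$ in total variation of independent sets with the same marginals. Hoeffding's inequality finishes the proof. ∎

The next lemma shows that the trigger does not distort the eventual text.

**Lemma 4.** *Run the warm-up with $p$ and each trigger round $t$ with $q_t$. Let $\lambda_\omega$ be the resulting law of $Z_0$. There are measures $\mu_\omega$ such that:*

(a) *$\mu_\omega\le N^{1/8}F^\circ(Z_0\in\cdot)$ and $\mathbb E_\omega\mu_\omega\le F^\circ(Z_0\in\cdot)$;*

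(b) *$\mathbb E_\omega\|\lambda_\omega-\mu_\omega\|\le2\varepsilon+o(1)$;*

(c) *evolving $\mu_\omega$ to index $k_*$ with the transitions of $F^\circ$ gives a measure at expected distance $o(1)$ from $F^\circ(Z_{k_*}\in\cdot)$.*

*Moreover, the path law averaged over $\omega$ is $\mathcal B$.*

*Proof.* The path law is $\varphi_\omega\mathcal B$, where $\varphi_\omega$ is the product of the brackets in (6) along the path. Fix a path, the group assignments and the signs $\xi_j$. Within one table, the signs of a newly revealed position occur only in its own bracket, which has mean one over those signs. So $\varphi_\omega$ has conditional mean one, which proves the last claim.

Let $U$ count the positions that are revealed in some trigger round $t$ and grouped by $\omega_t$. Put $\tilde\varphi_\omega=\varphi_\omega\mathbf 1\{U\le2\bar r\}$, and let $\mu_\omega$ be the $Z_0$-marginal of $\tilde\varphi_\omega F^\circ$. Part (a) follows from $(3/2)^{2\bar r}\le N^{1/8}$ and $\mathbb E_\omega\tilde\varphi_\omega\le1$.

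Under $F^\circ$ with independent tables, $U\sim\mathrm{Bin}(L,\bar r/L)$, so $\Pr[U>2\bar r]=o(1)$. The expected distance in (b) is at most $\|\mathcal B-F^\circ\|+\Pr[U>2\bar r]$. Now use (4).

For (c), the evolved measure has density $\rho_\omega(z)=\mathbb E_{F^\circ}[\tilde\varphi_\omega\mid Z_{k_*}=z]$. Its mean over $\omega$ is at most one and averages to $1-o(1)$ over $z$.

To bound its variance, take two conditionally independent paths leading to $z$. If their sets $S_0$ are disjoint, the two values of $\tilde\varphi_\omega$ are independent given the signs $\xi_j$, with conditional means that do not depend on those signs. Their covariance is then zero. Given $A_{k_*}$, each of its positions lies in $S_0$ with probability $b_0/b_{k_*}$. Therefore
$$\mathbb E_z\operatorname{Var}_\omega\rho_\omega(z)\le N^{1/4}Lb_0^2/b_{k_*}=O(N^{1/4}m^2/L)=o(1).$$
Together with the bound on the mean, this gives $\mathbb E|\rho_\omega-1|=o(1)$. ∎

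### A.4 A distortion-free mark for the last rounds

Suppose that $Q_k(\cdot\mid z)$ is a law on completions of $z$. The *redraw chain* performs codebook round $k$ by drawing $Y\sim Q_k(\cdot\mid Z_{k-1})$ and copying $Y$ on $S_k$. For $k\le k_*$ we take $Q_k(\cdot\mid z)=P^\circ(\cdot\mid z)$. On $P^\circ$-null states, every $Q_k$ is arbitrary.

**Lemma 5.** *There are kernels $Q_k$ for $k>k_*$ and a set $\mathcal M$ of states such that:*

(a) *$Q_k(y\mid z)\le L^{O(1)}P^\circ(y\mid z)$ whenever $z$ is not $P^\circ$-null;*

(b) *the redraw chain started from $F^\circ(Z_{k_*}\in\cdot)$ has output law $P^\circ$, and with probability $1-o(1)$ it has $Z_k\in\mathcal M$ for all $k_*<k<D$;*

(c) *for every $x$ and $n$, a uniform $n$-set $A$ has $(A,x_A)\in\mathcal M$ with probability at most $L^{-2}$.*

*Proof.* Write $b=b_{k_*}$ and $A^*=A_{k_*}$. Put $\kappa'=\eta^3\gamma/(32R)$ and $r=\lceil8\log L/\kappa'^2\rceil$. Fix distinct *key* positions $c_1,\dots,c_r$. In Step 2 we choose distinct non-key positions $u_1,\dots,u_r$ and maps $\zeta_j:\mathcal V\to\{\pm1\}$. Let $\mathcal M$ consist of the states with
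$$\sum_{j:\,u_j\in A}\Big(\mathbf 1\{c_j\in A\}-\frac{|A|}L\Big)\zeta_j(x_{u_j})\ge\kappa'r. \tag{8}$$

For (c), replace $|A|$ by $n$ in (8) and include positions in $A$ independently with probability $n/L$. The $r$ terms, set to zero when $u_j\notin A$, are independent, centered and bounded by one. So (8) has probability at most $L^{-4}$. Conditioning on $|A|=n$ costs a factor at most $L+1$.

**Step 1: correlate the text with the key positions.** Under $F^\circ$, put
$$B_j=A^*\cup\{c_1,\dots,c_r\}\cup\{u_1,\dots,u_{j-1}\},$$
$$\psi_j=\zeta_j(X_{u_j})-\mathbb E_{P^\circ}[\zeta_j(X_{u_j})\mid X_{B_j}],\qquad v_j=\operatorname{Var}_{P^\circ}(\zeta_j(X_{u_j})\mid X_{B_j}),$$
$$\Phi=\prod_{j=1}^r\Big[1+\tfrac14\big(\mathbf 1\{c_j\in A^*\}-b\big)\psi_j\Big]\in\big[2^{-r},(3/2)^r\big].$$

The $\psi_j$ do not depend on the rounds of the key positions. So $\Phi$ has mean one given $X$ and the rounds of all non-key positions. The $\psi_j$ are also martingale differences given the reveal path and $X_{B_1}$, so $\Phi$ has mean one given those as well. Thus $G=\Phi F^\circ$ is a probability law that agrees with $F^\circ$ on each of these two collections of variables. In particular, $X\sim P^\circ$ under $G$, and $Z_{k_*}$ has its $F^\circ$ law.

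Set $Q_k(\cdot\mid z)=G(X\in\cdot\mid Z_{k-1}=z)$. The bounds on $\Phi$ give (a) with the factor $3^r$. Since $\Phi$ depends only on $(X,A^*)$, for $k>k_*$ the set $S_k$ has its usual law given $(X,A_{k-1})$. By induction, the redraw chain and $G$ give each $Z_k$ the same law. The output law is therefore $P^\circ$.

**Step 2: choose positions that carry entropy.** Draw the $u_j$ uniformly without replacement from the non-key positions, and draw the $\zeta_j$ uniformly. Under $F^\circ$, condition on $X$, on $A^*$, and on the earlier choices and their reveal rounds. If $(B_j,X_{B_j})$ is regular, Lemma 1(c) shows that $\mathbf 1\{u_j\in S_{k_*+1}\}v_j$ has conditional mean at least
$$\frac\eta L\sum_ig_i^\circ(B_j,X_{B_j})\ge\frac{\eta\gamma}2.$$
By Lemma 1(a), all $r$ of these states are regular with probability $1-o(1)$. Azuma's inequality gives
$$\sum_j\mathbf 1\{u_j\in S_{k_*+1}\}v_j\ge\eta\gamma r/4 \tag{9}$$
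with probability $1-o(1)$. Fix $(u_j,\zeta_j)_j$ for which this remains true. The event (9) depends only on $X$ and the non-key rounds, so it has the same probability under $G$.

**Step 3: detect the correlation.** Fix $k_*<k<D$. First expose the non-key rounds and $X_{B_1}$. Then, for $j=1,\dots,r$, expose $X_{u_j}$ and the round of $c_j$. Under $F^\circ$ these two variables are conditionally independent. Under $G$ their conditional law is tilted by the $j$th factor of $\Phi$. Hence the $j$th term of (8) at $Z_k$, with $b_k$ in place of $|A_k|/L$, has conditional mean
$$\tfrac14\,b(1-b_k)\,\mathbf 1\{u_j\in A_k\}\,v_j.$$
On the event (9) these means sum to at least $2\kappa'r$, since $b>\eta/R$ and $1-b_k\ge\eta$. Also $|A_k|/L-b_k\to0$ in probability. Azuma's inequality gives $G(Z_k\in\mathcal M)=1-o(1)$. There are at most $1/\eta$ such indices $k$. ∎

### A.5 One fixed codebook replaces the joint draws

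Draw $Y_k(z)\sim Q_k(\cdot\mid z)$ independently for all pairs $(k,z)$, and independently of $\omega$. The *codebook chain* copies the fixed string $Y_k(Z_{k-1})$ on $S_k$. Its average over the codebook is the redraw chain.

**Lemma 6.** *Start both chains from a measure $\mu\le L\,F^\circ(Z_0\in\cdot)$. The expected distance between their output measures is at most $o(1)$ plus twice the mass of atypical paths, uniformly in $\mu$.*

*Proof.* Let $f\le L$ be the density of $\mu$. For a string $x$ and a path $S$, write $z_k=(A_k,x_{A_k})$ and
$$H_S(x)=f(z_0)P^\circ(x_{A_0})\prod_{k=0}^{D-1}\mathbf 1\{Y_{k+1}(z_k)\text{ agrees with }x\text{ on }S_{k+1}\}.$$
The output measure from typical paths is $\Pi(x)=\sum_{S\text{ typical}}\nu(S)H_S(x)$, which vanishes outside the support of $P^\circ$. By Cauchy–Schwarz, it suffices to show that $\sum_x\operatorname{Var}\Pi(x)/P^\circ(x)=o(1)$.

**Step 1: bound the covariance of two paths.** Let $\mathcal I=\{k<D:A_k=A_k'\}$. If $\mathcal I$ is empty, $H_S(x)$ and $H_{S'}(x)$ use different codebook entries and are independent. Otherwise, drop from $H_{S'}$ the indicators with $k\in\mathcal I$. The remaining indicators of the two paths are independent. At most $1/\eta$ rounds use Lemma 5(a), so
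$$\mathbb E[H_S(x)H_{S'}(x)]\le L^{O(1)}P^\circ(x)^2\prod_{k\in\mathcal I}\frac1{P^\circ(x_{S'_{k+1}}\mid x_{A'_k})}.$$
Divide by $P^\circ(x)$ and sum over the blocks of $S'$ from last to first. Each block $S'_{k+1}$ with $k\in\mathcal I$ contributes at most its number of values, and every other block contributes one. The result is at most
$$L^{O(1)}\prod_{k\in\mathcal I}V^{|S'_{k+1}|}\le L^{O(1)}\prod_{k\in\mathcal I}V^{8Rd_kL}\le L^{O(1)}\prod_{k\in\mathcal I}d_k^{-d_kL/4},$$
by typicality, (5), and the choice of $\eta$.

**Step 2: bound the probability of overlap.** Fix a typical $S'$ and a nonempty $\mathcal I$. The points $b_k$ with $k\in\mathcal I$ cut $[0,1]$ into $|\mathcal I|+1$ intervals. The path $S$ agrees with $S'$ at all these points exactly when each position falls in the same interval under both paths. By typicality, this has probability at most $\prod w^{wL/2}$, where $w$ ranges over the interval lengths.

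Discard a longest interval, so that all the others have $w\le1/2$. Match each $k\in\mathcal I$ to its adjacent interval on the side away from the discarded one. That interval has length at least $d_k$, by (5). For $d\le1/4$ and $d\le w\le1/2$ we have $w^w\le d^d$. The overlap probability is thus at most $\prod_{k\in\mathcal I}d_k^{d_kL/2}$.

**Step 3: sum over $\mathcal I$.** Combining the two bounds,
$$\sum_x\frac{\operatorname{Var}\Pi(x)}{P^\circ(x)}\le L^{O(1)}\Big[\prod_{k<D}\big(1+d_k^{d_kL/4}\big)-1\Big].$$
Here $d_k^{d_kL/4}\le d_0^{d_0L/4}\le L^{-m/8}$. Since $D\le L$ and $m\to\infty$, the right side is $o(1)$. ∎

### A.6 The denoiser, its output and its loss

We define which states are *marked at index $k$*.

- For $k=0$: the size is in $W_J$ and the state passes test $J$.
- For $1\le k\le k_*$: the size is in $I_k$, and the state has a regular substate $z'$ of size at most $2b_{k-1}L$ such that $Y_k(z')$ agrees with all visible tokens.
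- For $k_*<k<D$: the size is in $I_k$ and the state lies in $\mathcal M$.

At a state $z$ of size $n$, the denoiser is
$$q^i(v\mid z)=\begin{cases}q_t^i(v\mid z)&\text{if }n\in W_{t-1}\text{ and }z\text{ passes test }t-1\quad(1\le t\le J),\\[2pt](1-n^{-2})\mathbf 1\{v=Y_{k+1}(z)_i\}+n^{-2}p^i(v\mid z)&\text{if }z\text{ is marked at index }k,\\[2pt]p^i(v\mid z)&\text{otherwise.}\end{cases}$$
The windows are disjoint, so this is a function of the state once $\omega$ and the codebook are fixed. We bound each error in expectation over both.

**The output is accurate.** Consider an *ideal sampler* that uses $p$ in the warm-up, $q_t$ in trigger round $t$, and then the codebook chain. We modify it in three steps.

1. Replace $\lambda_\omega$ by $\mu_\omega$, using Lemma 4(b).
2. Replace the codebook chain by the redraw chain, using Lemmas 4(a) and 6.
3. Replace the measure at index $k_*$ by its $F^\circ$ law, using Lemma 4(c).

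By Lemma 5(b) the output is now $P^\circ$. So the ideal output is within $\varepsilon+o(1)$ of $P$ in expected total variation.

The sampler for $q$ can be coupled to agree with the ideal sampler unless one of the following occurs.

- *A trigger size misses its window, or $S$ is atypical.* This has probability at most $4\varepsilon+o(1)$. Exclude it in the remaining cases.
- *The warm-up reveals an $\omega_1$-grouped position from a state with size in $W_0$.* At most $|W_0|$ positions are revealed from such states, and the ideal warm-up is independent of $\omega_1$. The probability is at most $|W_0|r_1/s_1=O(1/K)=o(1)$.
- *A trigger test fails.* Under $F$, Doob's inequality gives $P(\mathcal T\mid z)\ge0.9$ at all trigger states with probability $1-o(1)$. By Lemma 1, (4) and the last claim of Lemma 4, the hypothesis of Lemma 3 holds at all these states except with probability $\varepsilon+o(1)$. The state before round $t$ is independent of $\omega_t$. The total probability is at most $\varepsilon+\sum_{t\ge1}\varepsilon^{2^t}+o(1)\le2\varepsilon+o(1)$.
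- *Some $Z_k$ with $1\le k<D$ is unmarked.* On average, the codebook stage is the redraw chain, started within $\varepsilon+o(1)$ of $F^\circ(Z_0\in\cdot)$ in total variation. For $k\le k_*$, the substate $Z_{k-1}$ certifies the mark whenever it is regular. Lemmas 1(a) and 5(b) bound the probability by $\varepsilon+o(1)$.
- *A token uses the component of weight $n^{-2}$.* A typical round from size $n$ reveals $O(n)$ tokens, so the total probability is $O(1/m)$.

Hence $\mathbb E\,\mathrm{TV}(\pi_q,P)\le9\varepsilon$.

**Masked data are rarely marked.** Fix any $x$, and let $A$ be a uniform $n$-set. We claim that $(A,x_A)$ is marked with probability $O(n^{-2})$.

For $n\in W_J$, this follows from (7) and $\varepsilon^{2^J}\le m^{-2}$. For $n\in I_k$ with $k>k_*$, it is Lemma 5(c).

For $n\in I_k$ with $k\le k_*$, a certifying substate has size at most $4n/R$, so there are at most $e^{nH_{\rm b}(4/R)}\le e^{\gamma n/4}$ candidates. Take a uniform candidate $z'$ of a given size, and condition on it. If it is regular, Lemma 1(b) shows that $Y_k(z')$ differs from $x$ in more than $\gamma L$ positions, except with probability $e^{-\gamma L}$. The rest of $A$ is a uniform set of at least $n/2$ other positions. It misses all these differences with probability at most $e^{-\gamma n/2}$. A union bound gives $2e^{-\gamma n/4}$, proving the claim.

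**The loss is small.** On a marked state, $\mathrm{KL}(p^i\|q^i)\le2\log n$. So $\mathbb Ee_n=O(n^{-3/2})$ on $W_J$ and on every $I_k$. These sizes contribute $O(m^{-1/2})=o(1/K)$ to (1).

Put $\tau_0=1$ and $\tau_t=\varepsilon^{2^t}$ for $t\ge1$. By (7) and the independence of the tables, the other windows contribute at most
$$\sum_{t=1}^J|W_{t-1}|\,\tau_{t-1}\frac{r_t}{s_t}\le\frac{3}{2K\sqrt\varepsilon}\sum_{t=1}^Jt^2\tau_{t-1}r_t=O(1/K).$$
Outside the windows $e_n=0$. Thus $\mathbb E\Delta(q)=O(1/\sqrt{\log N})$.

For (2), note that $\mathbb Ee_n\le1$ for all $n$ and $\mathbb Ee_n=O(n^{-3/2})$ for $n>3m$. The rounds up to $b_1$ contribute $O(m)$. A round starting at $b_k$ with $k\ge1$ has length at most $4Rb_k$. Also $\mathrm{Bin}(L-1,b_k)\ge b_kL/2>3m$, except with probability $e^{-b_kL/10}$. Such a round therefore contributes $O((b_kL)^{-1/2})$. Hence $\mathbb EC_N(q)=O(m)\le\sqrt N/4$.

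By Markov's inequality, some choice of $\omega$ and the codebook meets all three bounds up to a factor of four. This proves Theorem 1. ∎

If strictly positive predictions are required, mix $q$ with the uniform law at weight $L^{-3}$. Each of the three errors increases by $O(L^{-2})$.

## B Proof of Theorem 2: the rate is optimal

Here $c$ and $C$ denote positive constants that depend only on $\varepsilon$.

**The target.** Let $\ell=\lceil\log_2(N\log^2N)\rceil$, so that $2^\ell\le L/16$. For $j=1,\dots,\ell$, form $\lceil j+2^j/\ell\rceil$ disjoint classes of $M_j=\lfloor L/2^{j+3}\rfloor\ge2$ positions each. They use at most
$$\frac L8\sum_{j=1}^\ell\Big(\frac{j+1}{2^j}+\frac1\ell\Big)\le\frac L2$$
positions. Make every remaining position a singleton class. Under $P$, each class repeats its own independent uniform bit. Call a state *valid* if it has positive probability.

**Step 1: stop when the Bayes sampler has probably failed.** For $a^*\le2^\ell/L$, truncate the grid to the points $\min(a_k,a^*)$. This observes part of an actual run, so an invalid truncated state implies an invalid output. In this appendix, put $m_k=L\min(a_k,a^*)$ and $s_k=m_k-m_{k-1}$.

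A class *collides* if its first nonempty truncated round contains at least two of its positions. Let $\Gamma(a^*)$ be the expected number of colliding classes. It is continuous in $a^*$, and $\Gamma(0)=0$.

For round $k$, let $j=j_k=\max(1,\lceil\log_2m_k\rceil)$, so that $m_k\le2^j\le2(m_k+1)$. A class of size $M_j$ has exactly two positions in this round and none earlier with probability
$$\binom{M_j}2\Big(\frac{s_k}L\Big)^2\Big(1-\frac{m_k}L\Big)^{M_j-2}\ge c\,\frac{s_k^2}{4^j}.$$
For a given class these events are disjoint across rounds. Therefore
$$\Gamma(a^*)\ge c\sum_k\Big(j_k+\frac{2^{j_k}}\ell\Big)\frac{s_k^2}{4^{j_k}}. \tag{10}$$

At $a^*=2^\ell/L$, Cauchy–Schwarz gives $\Gamma\ge c2^\ell/(\ell N)\to\infty$. We may thus fix $a^*$ with $e^{-\Gamma(a^*)/2}=(1-\varepsilon)/2$.

Under the Bayes denoiser, the classes evolve independently while the state is valid, and a collision causes a disagreement with probability at least $1/2$. The Bayes sampler is therefore invalid by level $a^*$ with probability at least $1-e^{-\Gamma(a^*)/2}=(1+\varepsilon)/2$.

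**Step 2: every truncated round is short.** We claim that
$$s_k\le C\sqrt{\ell\,(m_{k-1}+1)}. \tag{11}$$
Since $\Gamma(a^*)\le C$, (10) gives $s_k^2\le C\ell(m_k+1)$. This proves the claim if $s_k\le m_{k-1}+1$. Otherwise $s_k\ge(m_k+1)/2\ge2^{j_k}/4$. Then (10) forces $j_k\le C$, and so $s_k\le2^{j_k}\le C$.

**Step 3: no size is heavily overweighted.** Let $f_n(a)=L\Pr[\mathrm{Bin}(L-1,a)=n]$. The expected number of tokens revealed from states of size $n$ is
$$w_n=\sum_k\frac{s_k}L\,f_n\Big(\frac{m_{k-1}}L\Big).$$
The function $f_n$ is a unimodal probability density on $[0,1]$. The usual bound on binomial point masses gives $f_n(a)\le CL/\sqrt{La+1}$ for $a\le1/2$. Comparing the sum with its integral and using (11),
$$w_n\le1+\frac{C\sqrt\ell}L\int_0^{a^*}\sqrt{La+1}\,|f_n'(a)|\,da.$$
Split the integral at the maximizer $\hat a$ of $f_n$ on $[0,a^*]$, and integrate by parts. It is at most $2\sqrt{L\hat a+1}\,f_n(\hat a)+L/2\le CL$. Hence $w_n\le C\sqrt\ell$ for every $n$.

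**Step 4: compare the two samplers.** Stop the Bayes sampler and the sampler for $q$ at level $a^*$ or at the first invalid state.

Fix a reveal path and a valid state that meets $u$ classes. Under $F$ its values have probability $2^{-u}$. The Bayes sampler draws at least one uniform bit in each of these classes, so it produces those values with probability at most $2^{-u}$. Its law on valid states is thus dominated by that of $F$.

By the chain rule, the KL divergence from the stopped Bayes process to the stopped $q$ process is at most
$$\sum_nw_ne_n\le C\sqrt\ell\,\Delta(q).$$
If $\mathrm{TV}(\pi_q,P)\le\varepsilon$, the $q$ process is invalid with probability at most $\varepsilon$. By Step 1, the two processes are at least $(1-\varepsilon)/2$ apart in total variation. Pinsker's inequality gives $C\sqrt\ell\,\Delta(q)\ge(1-\varepsilon)^2/2$. Since $\ell=O(\log N)$, the theorem follows. ∎

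## C Proof of Theorem 3: same loss, no diversity

Keep the grid, the trigger and the marks at index $0$ from Appendix A. For $1\le k<D$, call a state marked at index $k$ if its size is in $I_k$ and at most $4m$ of its visible tokens differ from $x^\star$. Define $q'$ as in Section A.6, with $x_i^\star$ in place of $Y_{k+1}(z)_i$.

Except with probability $6\varepsilon+o(1)$, the trigger succeeds, the path is typical, and the component of weight $n^{-2}$ is never used. On this event $|S_0|\le4m$. By induction, every later state before the output is marked, and every later token agrees with $x^\star$. The output differs from $x^\star$ in at most $4m\le\sqrt N$ positions.

It remains to bound the loss on the windows $I_k$. Since $\max P\le e^{-\alpha L}$, a sample $X\sim P$ differs from $x^\star$ in more than $\gamma L$ positions, except with probability $e^{-\gamma L}$. For $n\in I_k$ we have $n\ge Rm/2\ge8m/\gamma$, so $4m\le\gamma n/2$. The Chernoff bound for sampling without replacement shows that a masked sample of size $n$ is marked with probability at most $e^{-\gamma L}+e^{-\gamma n/8}=O(n^{-2})$.

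The loss calculation of Section A.6 now applies unchanged. Markov's inequality fixes a suitable $\omega$, and rescaling $\varepsilon$ as before completes the proof. ∎
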